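# Self-Improvement as Posterior Inference: A Universality Theorem for Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a language model gain by revising its own answers, and could a cleverer label-free method gain more? We study these questions for exchangeable data, assuming only that the model has small excess pretraining loss. We prove that a simple Gibbs sampler at temperature one is *universal*. If any label-free method, with unlimited computation, recovers the posterior of the true answers at every pool size and in a way that survives bounded changes of the data distribution, then so does Gibbs sampling. The overhead is polynomial in the number of questions and in a per-question likelihood ratio. For log-concave task families, including linearly steered language models, the sampler always succeeds once the loss is small enough, and it reaches Bayes-optimal accuracy in a number of calls independent of the dimension. The gain comes from violations of the chain rule assumed in coherence optimization. A Bayes-optimal model that obeys this rule cannot be improved, and lowering its temperature can destroy its accuracy.

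## 1 Introduction

A model that answers a pool of unlabeled questions, and then revises each answer in light of the others, often becomes more accurate (Wen et al., 2025). Qiu et al. (2026) describe such methods as *coherence optimization* and propose a Gibbs sampler for it. Their analysis assumes a chain rule, under which the probability of two answers does not depend on which is given first. Their convergence result is asymptotic, and their accuracy bounds concern a regularized fit to labeled data. It remains to show that the label-free procedure raises accuracy, that it does so efficiently with an imperfect model, and that no other method does better.

**The Problem (Label-Free Inference).** A model is pretrained to predict each answer in a document from its question and the preceding examples. At test time we receive $n$ questions from a new document, with no answers. The most we can hope to learn is the posterior of the true answers given all $n$ questions. The model cannot report it directly, since it was trained only on prompts whose earlier questions are already answered.

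**The Solution (Questions as Evidence).** Questions reveal something about the task that produced them. A model that uses this evidence must violate the chain rule, because its first answer is given before it sees the second question. Revising earlier answers lets the evidence reach them.

**The Algorithm (Incremental Gibbs Sampling).** We add the questions one at a time and run Gibbs sampling at temperature one after each addition. Adding them gradually keeps the prompts close to the pretraining distribution, which is the only place where the model is assumed accurate.

**Contributions.**

1. We prove that this algorithm is universal (Theorem 5.3). One quantity, the *ambiguity* of the data distribution, bounds its error from above and bounds the local minimax error of all methods from below. The theorem assumes no latent structure, mixing condition or chain rule.
2. We bound the ambiguity of log-concave task families (Theorem 5.6). To our knowledge, this gives the first guarantee that leads from pretraining loss to Bayes-optimal self-improvement of a black-box model.
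3. We show why each ingredient is present. A Bayes-optimal model improves only if the chain rule fails (Proposition 3.7). Bootstrap can miss the entire gain, every temperature below one can be catastrophic, and some task families defeat all methods (Section 6).

## 2 Related Works

**Feedback-Free Self-Improvement.** Gibbs sampling with language-model conditionals is used by Xu et al. (2023), Qiu et al. (2026) and Choi et al. (2026). Earlier guarantees concern sharpening toward the model's most likely answer (A. Huang et al., 2025), projection onto known invariances (Mohri et al., 2025), or self-training under an expansion condition (Wei et al., 2021). Our benchmark is the best accuracy attainable from the whole pool. It can far exceed that of the most likely zero-shot answer.

**Bayesian Semi-Supervised Learning.** It is classical that unlabeled inputs help a Bayesian only when the prior couples them to the labeling rule (Seeger, 2001). Related observations appear in iterated learning (Griffiths and Kalish, 2007; Perfors and Navarro, 2014). Li et al. (2025) and Liu and Yang (2026) analyze transformers built or trained for partly unlabeled prompts from Gaussian mixtures. Kobialka et al. (2026) measure the Bayes gain from unlabeled rows and pretrain networks to realize it. We extract the gain from a model that was never trained on such prompts.

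**Learning and Mixing.** The closest precedent for Theorem 5.3 is Koehler et al. (2023), who tie the statistical efficiency of score matching and pseudolikelihood to the functional inequalities that govern mixing. Two further difficulties arise here. Pretraining constrains the model at every prompt length, so a lower bound must hide from all shorter prompts. Also, the chain cannot be started from true samples, as in Koehler et al. (2025), because these would be golden labels. Annealing over observations is familiar from Chopin (2002), and B. Huang et al. (2025) analyze annealing through weak Poincaré inequalities.

Theorem 5.6 uses the missing-information view of Liu et al. (1994) and the localization lemma of Lovász and Simonovits (1993). Its one-dimensional step is a Poincaré form of cross-ratio isoperimetry (Lovász and Vempala, 2007). Lee and Zhang (2024) prove mixing bounds for data augmentation in regression models, and Ascolani et al. (2025) identify an $n^2$ time scale in finite mixtures.

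## 3 Defining Self-Improvement

### 3.1 The Label-Free Inference Problem

Questions (contexts) lie in a finite set $\mathcal X$, and answers (behaviors) in a finite set $\mathcal Y$. Both sets may be exponentially large. An *example* is a pair $z=(x,y)$. Logarithms are natural.

**Definition 3.1 (World).** A *world* is a strictly positive distribution $W$ on $(\mathcal X\times\mathcal Y)^n$ that is invariant under permuting the examples. We write $W_t$ for the law of the first $t$ examples. For a given pool of questions, the *posterior* is
$$\mu_t(y_{1:t})=W(y_{1:t}\mid x_{1:t}).$$

The usual example draws a latent task $\theta$, and then draws examples independently from a distribution $p_\theta$.

**Definition 3.2 (Model and Excess Loss).** A *model* $\hat\sigma$ maps an ordered list of examples and a question to a distribution on $\mathcal Y$. The *Bayes model* is $\sigma(y_t\mid z_{<t},x_t)=W(y_t\mid z_{<t},x_t)$. The *excess loss* of $\hat\sigma$ is
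$$\varepsilon=\sum_{t=1}^n\varepsilon_t,\qquad \varepsilon_t=\mathbb E_W\,\mathrm{KL}\big(\sigma(\cdot\mid z_{<t},x_t)\,\big\|\,\hat\sigma(\cdot\mid z_{<t},x_t)\big).$$

Thus $\varepsilon$ is the model's cross-entropy on the answers of a document, minus the least possible value. The model may be sensitive to order and may behave badly on rare prompts.

**Definition 3.3 (Method, Error and Ceiling).** A *label-free method* is a randomized map from a model and a pool $x_{1:n}$ to $n$ answers. Its *error* is the expected total variation distance between its output law given the pool and $\mu_n$. Its *accuracy* is the expected fraction of its answers that equal the true ones. The *ceiling* is
$$A_t=\mathbb E\max_y W(y_1=y\mid x_{1:t}).$$

By exchangeability, no method has accuracy above $A_n$. Greedy zero-shot decoding of the Bayes model has accuracy $A_1$, and no method that treats questions separately does better. Small error suffices to reach the ceiling.

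**Lemma 3.4 (Voting).** If a method has error $e$, then the plurality vote of $R$ independent runs, taken question by question, has accuracy at least $A_n-2e-2/\sqrt R$.

*Proof.* See Appendix B.1.

### 3.2 Questions as Evidence

**Definition 3.5 (Evidence Ratio).** The *evidence ratio* of a world is
$$M=\max_{t\le n}\ \max_{z_{<t},\,x_t}\ \frac{W(x_t\mid x_{<t})}{W(x_t\mid z_{<t})}\ \ge 1.$$

It measures how strongly one new question can count against the earlier answers. With a latent task, $M\le\max_{x,\theta,\theta'}p_\theta(x)/p_{\theta'}(x)$. A pool can be decisive even when $M$ is close to one.

**Example 3.6 (Dialects).** A document is British or American, and the spelling of each question is a weak hint of which. The right answer to "What are chips?" depends on the dialect. If this question comes first, the model has to guess. If it comes last, the model has read all the hints.

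Given $z_{<t},x_t,x_{t+1}$, let $P^{\rightarrow}$ be the law of the two answers when the model answers $x_t$, appends that example to the prompt, and then answers $x_{t+1}$. Let $P^{\leftarrow}$ be their law in the opposite order. The *chain rule* of Qiu et al. (2026) requires $P^{\rightarrow}=P^{\leftarrow}$.

**Proposition 3.7 (The Chain Rule Precludes Improvement).** In every world:

(a) The Bayes model satisfies the chain rule for all $t<n$ if and only if $M=1$. In that case $A_n=A_1$.

(b) Every model with excess loss $\varepsilon$ satisfies
$$\sum_{t<n}\mathbb E_W\,\mathrm{TV}(P^{\rightarrow},P^{\leftarrow})^2\le 2H(y_1\mid x_1)+4\varepsilon.$$

*Proof.* See Appendix B.2.

Qiu et al. ask for a bound on the chain-rule error of in-context learners. Part (b) gives one on the pretraining distribution, and shows that the rule nearly holds at most prompt lengths. By part (a), the remaining error cannot be neglected, since the whole gain depends on it.

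## 4 Algorithms for Self-Improvement

### 4.1 Gibbs Sampling for Posterior Inference

Fix a pool. Exchangeability gives, for every $i\le t$,
$$\mu_t(y_i\mid y_{-i})=\sigma\big(y_i\mid (z_j)_{j\le t,\,j\ne i},\,x_i\big).\tag{1}$$
Let $K_t$ be the kernel that picks $i\le t$ uniformly and redraws $y_i$ from (1). This is the sampler of Qiu et al. at inverse temperature $\beta=1$, run with the Bayes model. Its stationary law is $\mu_t$, whether or not the chain rule holds. It is an average of orthogonal projections in $L^2(\mu_t)$, so its spectrum lies in $[0,1]$.

A learned model may fail on the unnatural prompts produced by an arbitrary initialization. We therefore grow the pool gradually.

> **Algorithm 1 (Incremental Gibbs Sampling).**
>
> **Input:** model $\hat\sigma$, questions $x_{1:n}$, integer $T\ge1$.
>
> For $t=1,\dots,n$:
> 1. Draw $y_t\sim\hat\sigma(\cdot\mid z_{<t},x_t)$.
> 2. Repeat $T$ times: pick $i\le t$ uniformly and redraw $y_i\sim\hat\sigma(\cdot\mid (z_j)_{j\le t,\,j\ne i},x_i)$.
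>
> **Output:** $y_{1:n}$.

The algorithm makes $n(T+1)$ calls and needs only samples from the model. Omitting step 2 gives *simple bootstrap*.

### 4.2 From Pretraining Loss to Sampling Error

Let $\lambda_t(y_{1:t})=\mu_{t-1}(y_{<t})\,\sigma(y_t\mid z_{<t},x_t)$ be the ideal starting law of step 2. Bayes' rule gives
$$\mu_t(y_{1:t})=\lambda_t(y_{1:t})\,\frac{W(x_t\mid z_{<t})}{W(x_t\mid x_{<t})},\qquad\text{so}\qquad\lambda_t\le M\mu_t.\tag{2}$$
Iterating (2) would cost a factor $M^n$. The next lemma pays $M$ only once.

**Lemma 4.1 (Errors Do Not Compound).** Let $d_t=\mathbb E\,\mathrm{TV}(\lambda_tK_t^T,\mu_t)$. With any model of excess loss $\varepsilon$, Algorithm 1 has error at most
$$\sum_{t=1}^n d_t+\sqrt{MT\varepsilon}.$$

*Proof.* See Appendix B.3.

## 5 Optimality of Gibbs Sampling

### 5.1 Ambiguity

The obstacle to self-improvement is a property of the answers that the questions leave undecided, and that redrawing a single answer almost never changes.

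**Definition 5.1 (Ambiguity).** For a function $c(z_{1:t})$, let
$$\mathcal E_t(c)=\frac1t\sum_{i=1}^t\mathbb E_{W_t}\mathrm{Var}(c\mid x_{1:t},y_{-i}).$$
For $\gamma\ge0$, define
$$\mathrm{Amb}_t(\gamma)=\max\big\{\mathbb E|c|:\ |c|\le1,\ \ \mathbb E[c\mid x_{1:t}]=0,\ \ \mathcal E_t(c)\le\gamma\big\},$$
and let $\mathrm{Amb}(\gamma)=\max_{t\le n}\mathrm{Amb}_t(\gamma)$.

### 5.2 Universality

A method tailored to one world could ignore the model and have the posterior built in. As usual in local minimax theory, we exclude this by asking the method to work in nearby worlds too.

**Definition 5.2 (Neighbor).** Let $\widetilde W_t$ be $W_t$ with an independent uniform *tag* from $\{1,\dots,n^2\}\times\{\pm1\}$ appended to each question. A *neighbor* of $W_t$ is a world $W'$ on $t$ tagged examples with
$$\tfrac12\widetilde W_t\le W'\le2\widetilde W_t.$$

A tag is $O(\log n)$ bits of incidental wording. Consider the worst error of a method over all $t\le n$, all neighbors $W'$ of $W_t$, and all models with excess loss at most $\varepsilon$ in $W'$. Let $\mathcal G(\varepsilon,T)$ be this quantity for Algorithm 1. Let $\mathcal R(\varepsilon)$ be its infimum over all label-free methods. These methods may know $W$, read every probability of the model, and compute without limit.

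**Theorem 5.3 (Gibbs Sampling Is Universal).** The following hold for every world, all $\varepsilon,\gamma>0$ and all $T\ge1$.

(a) With any model of excess loss at most $\varepsilon$, the error of Algorithm 1 in $W$ is at most
$$\tfrac12\,nM\,\mathrm{Amb}(1/T)+\sqrt{MT\varepsilon}.$$

(b) For each $t\le n$ there are two neighbors of $W_t$ with the same question distribution, and one model with excess loss at most $\gamma$ in both, such that every label-free method has error at least $\mathrm{Amb}_t(\gamma)/8$ in one of them. Hence $\mathcal R(\gamma)\ge\mathrm{Amb}(\gamma)/8$.

(c) Algorithm 1 competes with all methods:
$$\mathcal R(\varepsilon)\ \le\ \mathcal G(\varepsilon,T)\ \le\ 1024\,nM\,\mathcal R(1/T)+4\sqrt{MT\varepsilon}.$$

*Proof.* See Appendix C.

For example, suppose some method attains error $\delta/(2048\,nM)$ on all neighbors whenever the excess loss is at most $\gamma$. Take $T=\lceil1/\gamma\rceil$. Then Algorithm 1 attains error $\delta$ on all neighbors whenever the excess loss is at most $\delta^2/(64MT)$. When $M$ is polynomial, any inverse-polynomial statistical guarantee of this kind therefore yields a polynomial-time one.

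**Scope of the theorem.** The comparison concerns recovery of the whole posterior, at every pool size up to $n$. It does not exclude a specialized method with good accuracy in one ambiguous world. The neighbors in (b) are exchangeable, but need not be mixtures of i.i.d. laws.

### 5.3 Convex Worlds Are Unambiguous

**Definition 5.4 (Convex World).** Let a task $\theta$ have a log-concave density on a compact convex set $\Theta\subset\mathbb R^d$. Given $\theta$, draw examples independently from $p_\theta(x,y)$, which is positive and continuous in $\theta$. The world is *$\Lambda$-convex* if $\theta\mapsto p_\theta(x)$ is log-concave for each $x$, and
$$p_{(1-s)\theta+s\theta'}(x,y)\ge(1-s)^\Lambda\,p_\theta(x,y)\qquad\text{for all }\theta,\theta',x,y\text{ and }s\in(0,1).\tag{3}$$

**Example 5.5 (Steered Language Models).** Take any autoregressive model that writes a question and then an answer, using $L$ tokens in all. Task $\theta$ adds $\langle\theta,\varphi(u,v)\rangle$ to the logit of token $v$ after prefix $u$. The features $\varphi$ are arbitrary, subject to $|\langle\theta,\varphi\rangle|\le B$ on $\Theta$.

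Each token's log-probability is concave in $\theta$ and varies by at most $4B$. So $p_\theta(x)$ is log-concave, and the left side of (3) is at least $e^{-4BLs}p_\theta(x,y)$. Every log-concave prior therefore gives a $4BL$-convex world.

**Theorem 5.6 (Efficient Self-Improvement in Convex Worlds).** In a $\Lambda$-convex world, let $\tau=n(1+n\Lambda^2)$ and $\delta\in(0,1)$.

(a) For every pool and every $t\le n$, the spectral gap of $K_t$ is at least $1/\tau$. In particular, $\mathrm{Amb}(\gamma)\le\sqrt{\tau\gamma}$.

(b) With $T=\lceil\tau\ln(nM/\delta)\rceil$ and any model of excess loss $\varepsilon$, Algorithm 1 has error at most $\delta+\sqrt{MT\varepsilon}$. A vote over $\lceil\delta^{-2}\rceil$ runs has accuracy at least
$$A_n-4\delta-2\sqrt{MT\varepsilon}.$$

(c) With the Bayes model, simple bootstrap followed by $\lceil\tau(n\ln M+\ln(1/\delta))\rceil$ Gibbs steps is within total variation $\delta$ of $\mu_n$ on every pool.

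*Proof.* See Appendix D.

These bounds do not involve $d$, $|\mathcal X|$, $|\mathcal Y|$, or the probability that the model answers correctly at the outset.

## 6 Separating Examples

All proofs for this section are in Appendix E. First, the gain can run from chance to almost perfect accuracy, and revision is essential to it.

**Proposition 6.1 (Bootstrap Misses the Gain).** For every $b\ge1$ there are $(2b+1)$-convex worlds with binary answers, one for each large $n$, with
$$M\to1,\qquad A_1\to\tfrac12,\qquad A_n\ge1-3/b.$$
In these worlds the accuracy of simple bootstrap with the Bayes model tends to $1/2$.

Next, the temperature matters. When $M=1$, the softmax over coherence of Qiu et al. is $\mathrm X^\beta\propto\mu_n^\beta$, and coherence optimization is the case $\beta=\infty$. An exactly correct prior does not make it safe.

**Proposition 6.2 (Every $\beta>1$ Can Fail).** For every $\eta\in(0,1/4)$ there is a $1$-convex task family with $M=1$ and $A_1\ge1-2\eta$ such that, for each fixed $\beta\in(1,\infty]$, a sample from $\mathrm X^\beta$ has accuracy at most $2\eta+o(1)$ as $n\to\infty$.

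Finally, Theorem 5.6(b) fails for discrete personas, and its dependence on $M$ cannot be reduced to $M^{o(1)}$. Both limits apply to every method.

**Proposition 6.3 (Limits of All Methods).** For every $m\ge2$ there are the following pairs of worlds. In each pair the two worlds have the same question distribution.

(a) Each world has $m+1$ tasks, $n=48m^2$, $M\le3$ and $A_n\ge0.98$. One model has excess loss at most $5^{1-m}$ in both. Every method using it has accuracy at most $1/2$ in one of them.

(b) Each world is $m$-convex, with $n=2$ and $M\le3^m$. One model has excess loss $e^{-\Omega(m)}$ in both. Every method using it has error at least $1/2-e^{-\Omega(m)}$ in one of them.

## 7 Conclusion

For a model that fits its data, self-improvement is inference from the unlabeled questions. Gibbs sampling at temperature one performs this inference whenever it can be performed stably, up to polynomial factors. Convex task families always admit it, whereas a small number of discrete personas can make it impossible.

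### Limitations and Future Work

The polynomial factors are large, and we do not claim that they are tight. Theorem 5.6(b) needs the excess loss per document to be well below $1/(M\tau)$, and $M$ can be exponential in the length of a very informative question. We assume that the model's loss is small on the distribution that generates the test document. We do not analyze finetuning or the parallel variant of Gibbs sampling, and we report no experiments.

## Appendix A Frequently Asked Questions

**Can a label-free method match golden labels?**

In a convex world it can, provided the question distribution of a task determines $p_\theta$. By the law of large numbers, $p_\theta$ is then a function of $x_{1:\infty}$. Martingale convergence gives $A_n\to\mathbb E\max_yp_\theta(y\mid x)$. This is the accuracy of an oracle that knows the task, and no number of golden demonstrations can exceed it.

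**Does Proposition 3.7 contradict reported gains from low temperatures?**

No. The proposition concerns the Bayes model of the test distribution, and its baseline is already greedy decoding. If test answers are less noisy than pretraining answers, sharpening can help for a separate reason.

## Appendix B Proofs for Label-Free Inference

### B.1 Proof of Lemma 3.4

Fix a pool and a position. Let $\mu$ be the posterior marginal, $q$ the method's marginal, and $\hat q$ the empirical distribution of the $R$ runs. The plurality answer has $\mu$-probability at least $\max\mu-2\|\hat q-\mu\|_\infty$. Now $\mathbb E\|\hat q-q\|_2^2\le1/R$, and $\|q-\mu\|_\infty$ is at most the method's total variation error on this pool. Average over pools and positions. ∎

### B.2 Proof of Proposition 3.7

(a) Write $F(x\mid z_{<t})$ for the conditional law of the next question. The probability $W(z_t,z_{t+1}\mid z_{<t})$ can be expanded in either order, which gives
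$$F(x_t\mid z_{<t})\,F(x_{t+1}\mid z_{<t},z_t)\,P^{\rightarrow}=F(x_{t+1}\mid z_{<t})\,F(x_t\mid z_{<t},z_{t+1})\,P^{\leftarrow}.$$
If $P^{\rightarrow}=P^{\leftarrow}$, cancel these factors. The right side no longer involves $y_t$, so $F(x_{t+1}\mid z_{\le t})$ does not depend on $y_t$. By symmetry it depends on none of the answers, and so $M=1$.

Conversely, $M=1$ forces $F(x_t\mid z_{<t})=W(x_t\mid x_{<t})$, since both are probability distributions. Both prefactors above then equal $W(x_t,x_{t+1}\mid x_{<t})$, and the chain rule follows. Moreover, (2) gives $\mu_t=\lambda_t$ for all $t$. The first marginal of $\mu_n$ is therefore $\mu_1$, so $A_n=A_1$.

(b) Let $h_t=H(y_t\mid z_{<t},x_t)$, and let $P^*$ be the true law of $(y_t,y_{t+1})$ given $z_{<t},x_t,x_{t+1}$. Its expected entropy is
$$H(y_t\mid z_{<t},x_t,x_{t+1})+h_{t+1}\ge2h_{t+1},$$
by conditioning further on $y_{t+1}$ and using exchangeability. The expected cross-entropy of $P^{\rightarrow}$ is $h_t+\varepsilon_t+h_{t+1}+\varepsilon_{t+1}$. Therefore
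$$\mathbb E\,\mathrm{KL}(P^*\|P^{\rightarrow})\le h_t-h_{t+1}+\varepsilon_t+\varepsilon_{t+1}.$$
The same bound holds for $P^{\leftarrow}$ by exchangeability. By the triangle and Pinsker inequalities, $\mathrm{TV}(P^{\rightarrow},P^{\leftarrow})^2$ is at most the sum of the two divergences. Sum over $t$. ∎

### B.3 Proof of Lemma 4.1

Fix a pool. Let $\alpha_0$ be the unit mass on the empty sequence, and define sub-probability measures
$$\tilde\alpha_t=(\alpha_{t-1}\otimes\sigma)K_t^T,\qquad\alpha_t=\min(\tilde\alpha_t,\mu_t).$$
Attach an alarm to the algorithm. At the end of stage $t$, in state $y$, the alarm goes off with probability $1-\alpha_t(y)/\tilde\alpha_t(y)$, unless it has already done so.

The *real* run always uses $\hat\sigma$ and ignores the alarm. The *hybrid* run uses $\sigma$ until the alarm and $\hat\sigma$ afterwards. In the hybrid run, the probability of finishing stage $t$ in state $y$ with no alarm is $\alpha_t(y)$.

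**The hybrid run is accurate.** Since $\alpha_{t-1}\le\mu_{t-1}$, we have $\tilde\alpha_t\le\lambda_tK_t^T$. The mass lost at stage $t$ is thus
$$\sum_y(\tilde\alpha_t(y)-\mu_t(y))_+\le\mathrm{TV}(\lambda_tK_t^T,\mu_t).$$
Both $\mu_n$ and the hybrid output law dominate $\alpha_n$. Their distance is at most the total lost mass, whose average over pools is at most $\sum_td_t$.

**The two runs are close.** By (2) and stationarity, $(\alpha_{t-1}\otimes\sigma)K_t^j\le M\mu_t$ for every $j\ge0$. So at each call in stage $t$, given the position being drawn, the hybrid probability of any prompt together with no alarm is at most $M$ times that prompt's probability under $\mu_t$. This includes the call in step 1, by taking a marginal at $j=0$.

Under $\mu_t$ and a random pool, each such prompt has the law of $(z_{<t},x_t)$ under $W$, by exchangeability. Calls after the alarm contribute no divergence. The chain rule for relative entropy, applied to whole trajectories, now gives
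$$\mathbb E\,\mathrm{KL}(\text{hybrid}\,\|\,\text{real})\le M(T+1)\sum_t\varepsilon_t\le2MT\varepsilon.$$
By the Pinsker and Jensen inequalities, the expected distance between the two runs is at most $\sqrt{MT\varepsilon}$. ∎

## Appendix C Proof of the Universality Theorem

### C.1 The Upper Bound

For each pool choose a set $S$ with $\lambda_tK_t^T(S)-\mu_t(S)=\mathrm{TV}(\lambda_tK_t^T,\mu_t)$. Put
$$c=K_t^T\mathbf 1_S-\mu_t(S).$$
Then $|c|\le1$ and $\mathbb E[c\mid x_{1:t}]=0$. Since the spectrum of $K_t$ lies in $[0,1]$,
$$\mathcal E_t(c)=\mathbb E\,\langle c,(I-K_t)c\rangle_{\mu_t}\le\max_{0\le s\le1}s^{2T}(1-s)\le\frac1T.$$
By (2), the distance on each pool equals $\mathbb E_{\lambda_t}c\le M\,\mathbb E_{\mu_t}c_+=\frac M2\mathbb E_{\mu_t}|c|$. Hence $d_t\le\frac M2\mathrm{Amb}_t(1/T)$, and Lemma 4.1 gives part (a).

### C.2 The Lower Bound

Let $c$ attain $\mathrm{Amb}_t(\gamma)$. Write the tag of question $i$ as $(k_i,r_i)$. If the $k_i$ are distinct, let $\tilde c$ be $c$ evaluated on the examples sorted by $k_i$. Otherwise let $\tilde c=0$.

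The function $\tilde c$ is symmetric in the tagged examples. The $k_i$ are distinct with probability at least $1/2$. Given any distinct values, the sorted examples have law $W_t$. Given distinctness, the rank of $k_t$ is uniform. Under $\widetilde W_t$ we therefore have
$$\mathbb E[\tilde c\mid\text{tagged questions}]=0,\qquad\mathbb E|\tilde c|\ge\tfrac12\mathrm{Amb}_t(\gamma),\qquad\mathbb E\,\mathrm{Var}(\tilde c\mid\text{all but }y_t)\le\gamma.\tag{4}$$

Define
$$W^\pm=f^\pm\,\widetilde W_t,\qquad f^\pm=1\pm\tfrac12\,\tilde c\,\prod_{i=1}^tr_i.$$
These laws are exchangeable, and $f^\pm\in[1/2,3/2]$. By (4) they are probability distributions with the same question law as $\widetilde W_t$. So they are neighbors of $W_t$.

**One model fits both.** Use the Bayes model of $W$, ignoring tags. Averaging over $r_t$ removes the perturbation, so the first $t-1$ tagged examples have the same law under $W^\pm$ as under $\widetilde W_t$. The excess loss at those positions is zero.

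At position $t$, let $f=f^\pm$, and let $\bar f\ge1/2$ be its conditional mean given everything but $y_t$. With expectations under $\widetilde W_t$, the excess loss is
$$\mathbb E\Big[f\ln\frac f{\bar f}\Big]\le\mathbb E\,\frac{(f-\bar f)^2}{\bar f}\le\frac12\,\mathbb E\,\mathrm{Var}(\tilde c\mid\text{all but }y_t)\le\gamma.$$

**No method serves both.** The two posteriors are $f^+\mu_t$ and $f^-\mu_t$. Their expected total variation distance is $\frac12\mathbb E|\tilde c|\ge\frac14\mathrm{Amb}_t(\gamma)$. A method receives the same model and identically distributed pools in the two worlds. By the triangle inequality its two errors sum to at least $\frac14\mathrm{Amb}_t(\gamma)$. This proves part (b).

### C.3 Passing to Neighbors

Let $W'$ be a neighbor of $W_t$, with evidence ratio $M'$ and ambiguity $\mathrm{Amb}'$. Every marginal of $W'$ is within a factor $2$ of the corresponding marginal of $\widetilde W_t$. The evidence ratio involves four marginals, so $M'\le16M$.

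We claim that $\mathrm{Amb}'(\gamma)\le16\,\mathrm{Amb}(\gamma)$. Fix a length $s\le t$, and write $\mathbb E'$ and $\widetilde{\mathbb E}$ for expectations under $W'$ and $\widetilde W_s$. Let $c'$ be feasible for $\mathrm{Amb}'_s(\gamma)$. Let $g$ be its conditional mean given the tagged questions under $\widetilde W_s$, and put $c=(c'-g)/2$, so that $|c|\le1$.

Since $c'$ has conditional mean zero under $W'$, we have $\mathbb E'|g|\le\mathbb E'|c'-g|$. Thus
$$\mathbb E'|c'|\le2\,\mathbb E'|c'-g|\le8\,\widetilde{\mathbb E}|c|.$$
An expected conditional variance is a minimum of mean squared errors, so it at most doubles on passing from $W'$ to $\widetilde W_s$. Hence $c$ has energy $\mathcal E_s$ at most $\gamma$ under $\widetilde W_s$.

For a fixed tag vector $\omega$, the function $c(\cdot,\omega)$ is feasible for $\mathrm{Amb}_s(\gamma_\omega)$, where $\gamma_\omega$ is its energy under $W_s$. The $\gamma_\omega$ average to at most $\gamma$. Scaling a feasible function down shows that
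$$\mathrm{Amb}_s(\gamma_\omega)\le(1+\gamma_\omega/\gamma)\,\mathrm{Amb}_s(\gamma).$$
So $\widetilde{\mathbb E}|c|\le2\,\mathrm{Amb}_s(\gamma)$, which proves the claim.

Apply part (a) to $W'$, and then part (b) to $W$:
$$\mathcal G(\varepsilon,T)\le128\,nM\,\mathrm{Amb}(1/T)+4\sqrt{MT\varepsilon}\le1024\,nM\,\mathcal R(1/T)+4\sqrt{MT\varepsilon}.$$
The inequality $\mathcal R\le\mathcal G$ holds by definition. ∎

## Appendix D Proofs for Convex Worlds

### D.1 A One-Dimensional Inequality

**Lemma D.1.** Let $\nu$ be a log-concave density on $[0,1]$, and let $g$ be bounded and locally Lipschitz on $(0,1)$. Then
$$\mathrm{Var}_\nu\,g\le4\int_0^1s^2(1-s)^2g'(s)^2\,\nu(s)\,ds.$$

*Proof.* First let $\nu$ be uniform. Then
$$\mathrm{Var}\,g=\iint_{s<u}(g(u)-g(s))^2\,ds\,du\le\iint k(s,u)\,|g'(s)|\,|g'(u)|\,ds\,du,$$
where $k(s,u)=\min(s,u)(1-\max(s,u))$. Put $w(u)=(u(1-u))^{-3/2}$. Direct integration gives $\int k(s,u)w(u)\,du=4\sqrt{s(1-s)}$. The uniform case now follows from
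$$2|g'(s)g'(u)|\le g'(s)^2\frac{w(u)}{w(s)}+g'(u)^2\frac{w(s)}{w(u)}.$$

In general, let $G$ be the distribution function of $\nu$. Applying the uniform case to $g\circ G^{-1}$ gives
$$\mathrm{Var}_\nu\,g\le4\int\Big(\frac{G(1-G)}{\nu}\Big)^2g'^2\,\nu.$$
Fix $s$ in the interior of the support, and let $l$ be a supergradient of $\ln\nu$ at $s$. Then $\nu(u)\le\nu(s)e^{l(u-s)}$ for all $u$. Integrate over $[0,s]$ and over $[s,1]$, and use $r/(1-e^{-r})\ge1+r/2$, which holds for all real $r$. This gives
$$\frac{\nu(s)}{G(s)}\ge\frac1s+\frac l2,\qquad\frac{\nu(s)}{1-G(s)}\ge\frac1{1-s}-\frac l2.$$
Adding the two yields $G(1-G)/\nu\le s(1-s)$. ∎

### D.2 Proof of Theorem 5.6

We use the localization lemma (Lovász and Simonovits, 1993, Lemma 2.5) in the following form. If $u_+,u_-$ are continuous integrable functions on $\mathbb R^d$ with positive integrals, then there are points $\theta_0,\theta_1$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that
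$$\int_0^1\ell(s)^{d-1}u_\pm\big((1-s)\theta_0+s\theta_1\big)\,ds>0\quad\text{for both signs.}$$

Fix a pool $x_{1:t}$ and a function $f(y_{1:t})$. The density $\rho$ of $\theta$ given the pool is log-concave. Given $\theta$ and the pool, the answers are independent. Let $g(\theta)$ and $v(\theta)$ be the conditional mean and variance of $f$, both of which are continuous. We claim that
$$\mathrm{Var}_\rho\,g\le t\Lambda^2\,\mathbb E_\rho v.\tag{5}$$

**Segments.** Let $\theta_s=(1-s)\theta_0+s\theta_1$ be a segment in $\Theta$. For $0<s<s'<1$, two applications of (3) give
$$\Big(\frac{1-s'}{1-s}\Big)^\Lambda\le\frac{p_{\theta_{s'}}(x,y)}{p_{\theta_s}(x,y)}\le\Big(\frac{s'}s\Big)^\Lambda.$$
So $\ln p_{\theta_s}(x,y)$ is locally Lipschitz, with derivative in $[-\Lambda/(1-s),\,\Lambda/s]$. This interval has length $\Lambda/(s(1-s))$. For almost every $s$,
$$\frac{d}{ds}g(\theta_s)=\mathrm{Cov}\Big(f,\ \sum_{i=1}^t\partial_s\ln p_{\theta_s}(x_i,y_i)\ \Big|\ \theta_s,x_{1:t}\Big).$$
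The summands are independent, and each has variance at most $\Lambda^2/(4s^2(1-s)^2)$. By Cauchy–Schwarz,
$$4s^2(1-s)^2\Big(\frac d{ds}g(\theta_s)\Big)^2\le t\Lambda^2\,v(\theta_s).$$
Lemma D.1 now proves (5) with $\rho$ replaced by any log-concave distribution on a segment.

**Localization.** Suppose (5) fails. Subtract a constant from $f$ so that $\mathbb E_\rho g=0$, and let $C=\max|g|$. Both functions
$$q_\pm=g^2-t\Lambda^2v\pm Cg$$
have positive integral against $\rho$.

Let $U$ be the interior of $\{\rho>0\}$, and let $\rho_k(\theta)=\rho(\theta)\min(1,k\,\mathrm{dist}(\theta,U^c))$. These functions are continuous and log-concave, and they increase to $\rho$ almost everywhere. For large $k$, both $q_\pm\rho_k$, extended by zero, have positive integrals.

Apply the localization lemma, restrict the segment to $\Theta$, and normalize the weight $\ell^{d-1}\rho_k$. We obtain a log-concave distribution $\nu$ on a segment with
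$$\mathbb E_\nu g^2-t\Lambda^2\,\mathbb E_\nu v>C\,|\mathbb E_\nu g|\ge(\mathbb E_\nu g)^2.$$
This contradicts the segment case, and proves (5).

**The gap.** By (5) and the law of total variance, $\mathrm{Var}_{\mu_t}f\le(1+t\Lambda^2)\,\mathbb E_\rho v$. The Efron–Stein inequality, applied given $\theta$, yields
$$\mathbb E_\rho v\le\sum_i\mathbb E\,\mathrm{Var}(f\mid\theta,y_{-i})\le\sum_i\mathbb E\,\mathrm{Var}(f\mid y_{-i})=t\,\langle f,(I-K_t)f\rangle_{\mu_t}.$$
So the gap is at least $1/\tau$. Averaging over pools gives $(\mathbb E|c|)^2\le\tau\,\mathcal E_t(c)$ whenever $\mathbb E[c\mid x_{1:t}]=0$. This proves (a).

**Sampling.** If a distribution $\lambda$ satisfies $\lambda\le D\mu_t$, then contraction in $L^2(\mu_t)$ gives
$$\mathrm{TV}(\lambda K_t^T,\mu_t)\le\sqrt D\,e^{-T/\tau}.$$
Taking $D=M$ gives $d_t\le\delta/n$, and (b) follows from Lemmas 4.1 and 3.4. Iterating (2) shows that the law of simple bootstrap is at most $M^n\mu_n$. Taking $D=M^n$ gives (c). ∎

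## Appendix E Proofs for the Separating Examples

### E.1 Proof of Proposition 6.1

Let $n\ge5b^2$ and $a=b/\sqrt n$, and let $\theta$ be uniform on $[-1,1]$. For $x,y\in\{\pm1\}$, set
$$p_\theta(x,y)=\frac{1+a\theta x}2\cdot\frac1{1+e^{-b\theta y}}.$$
The first factor is positive and affine, and the logarithm of the second is $b$-Lipschitz. So the world is $(2b+1)$-convex. Also $M\le(1+a)/(1-a)$ and $A_1\le(1+a)/2$.

Given $\theta$, the sign of $\sum_ix_i$ differs from that of $\theta$ with probability at most $e^{-b^2\theta^2/2}$. An answer differs from the sign of $\theta$ with probability at most $e^{-b|\theta|}$. Integrating gives $A_n\ge1-3/b$.

It remains to show that bootstrap commits to an answer before the evidence arrives. Let $Q_\theta$ be the law of the questions and bootstrap answers when the task is $\theta$. The answer kernels of $Q_\theta$ and $W$ agree. Bounding each question's divergence by its $\chi^2$-divergence gives
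$$\mathrm{KL}(Q_\theta\|W)\le\frac{4na^2}{1-a^2}\le5b^2.$$
Let $\bar y_k$ be the mean of the first $k$ answers, and let $E=\{|\bar y_n-\bar y_k|>r\}$. Hoeffding's inequality gives $W(E)\le4e^{-kr^2/8}$. By data processing, for $k$ large enough,
$$Q_\theta(E)\le\zeta:=\frac{5b^2+\ln2}{kr^2/8-\ln4}.$$

The accuracy of bootstrap is $\frac12+\frac12\mathbb E[m(\theta)\bar y_n]$, where $m(\theta)$ is the mean of a true answer. The function $m$ is odd and bounded by one. The first $k$ questions are within total variation $ka/2$ of uniform, so $|\mathbb E_{Q_\theta}\bar y_k-\mathbb E_{Q_0}\bar y_k|\le ka$. Hence
$$|\mathbb E[m(\theta)\bar y_n]|\le ka+r+2\zeta.$$
Let $n\to\infty$, then $k\to\infty$, then $r\to0$. ∎

### E.2 Proof of Proposition 6.2

Let the questions be uninformative and the answers Bernoulli$(\theta)$. Give $\theta$ a density proportional to $e^{2\theta/\eta}$ on $[\eta/2,1-\eta]$. This family is $1$-convex and has $M=1$. Since $\mathbb E\theta\ge1-3\eta/2$, the bound on $A_1$ holds.

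If a fraction $r$ of the answers $y$ are ones, then, uniformly in $r$,
$$\ln\mu_n(y)=n\max_\theta\,[r\ln\theta+(1-r)\ln(1-\theta)]+O(\ln n).$$
For finite $\beta$, the unnormalized mass that $\mathrm X^\beta$ puts on the fraction $r$ is therefore $e^{n\Phi(r)+O(\ln n)}$, where
$$\Phi(r)=\max_\theta\,[h(r)+\beta r\ln\theta+\beta(1-r)\ln(1-\theta)]$$
and $h$ is the binary entropy.

For fixed $\theta$, the bracket has maximum $\ln(\theta^\beta+(1-\theta)^\beta)$, attained only at $r=\theta^\beta/(\theta^\beta+(1-\theta)^\beta)$. For $\beta>1$ this maximum increases strictly with $|\theta-1/2|$, so the best task is $\theta=\eta/2$. Thus the continuous function $\Phi$ has a unique maximizer $r^*\le\eta/2$, and the fraction of ones concentrates there. For $\beta=\infty$, the leading term of $\ln\mu_n(y)$ is maximized only at $r=0$, so the fraction tends to zero.

An output is correct only if it is one or the true answer is zero. The accuracy is therefore at most $\eta/2+3\eta/2+o(1)$. ∎

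### E.3 Proof of Proposition 6.3

In both parts, $W^-$ is $W^+$ with every answer negated. Let $\xi$ be a uniform sign that selects the world, and use the Bayes model of the resulting mixture. By symmetry, its excess loss in either world is
$$\sum_tI(\xi;y_t\mid z_{<t},x_t).\tag{6}$$
A method using this model has the same output law in both worlds. We use the bound $h(p)\le2\sqrt{p(1-p)}$.

(a) Draw $j\sim\mathrm{Binomial}(m,1/2)$. Questions are Bernoulli$(1/4+j/(2m))$, so $M\le3$. Each answer is $u=\xi(-1)^j$, flipped independently with probability $0.01$.

By Hoeffding's inequality, $48m^2$ questions identify $j$ except with probability $2e^{-6}<0.01$. Hence $A_n\ge0.98$ in both worlds. An output cannot equal both $y$ and $-y$, so a method's two accuracies sum to at most one.

Every polynomial $P$ of degree below $m$ satisfies $\sum_j\binom mj(-1)^jP(j)=0$. So the first $m-1$ questions are independent of the parity of $j$, and $z_{<m}$ is independent of $\xi$. The terms of (6) with $t<m$ vanish.

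Each later term is at most $I(u;y_t\mid z_{<t},x_t)$, because $y_t$ depends on the other variables only through $u$. These terms sum to at most
$$H(u\mid y_{<m})\le\big(2\sqrt{0.01\cdot0.99}\,\big)^{m-1}\le5^{1-m}.$$

(b) Let $\theta$ be uniform on $[-1,1]^m$. A question consists of a uniform subset $J\subseteq\{1,\dots,m\}$ and, for each $j\in J$, a sign $w_j$ with mean $\theta_j/2$. An answer is a vector of $m$ signs. Its $j$-th coordinate has mean $\xi\theta_j/2$ if $j\notin J$, and mean zero otherwise. All signs are conditionally independent.

Each likelihood is a constant times a product of at most $m$ positive affine functions of $\theta$. So both worlds are $m$-convex, and $M\le3^m$.

The first example involves each $\theta_j$ only once, so it is independent of $\xi$. Consider
$$V=\sum_{j\in J_2\setminus J_1}y_{1,j}\,w_{2,j}.$$
Given $\xi$, this is a sum of $m$ independent terms in $[-1,1]$, counting absent terms as zero, and each has mean $\xi/48$. So the sign of $V$ is $\xi$ except with probability at most $\kappa=e^{-m/4608}$.

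Since $V$ is a function of $(z_1,x_2)$, Fano's inequality bounds (6) by $H(\xi\mid z_1,x_2)\le2\sqrt\kappa$. The event $\{V>0\}$ shows that the two posteriors have expected total variation distance at least $1-2\kappa$. Every method therefore has error at least $1/2-\kappa$ in one of the two worlds. ∎
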